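# A Short Convergence Proof for Visual-Feature Range Estimation with Biased Inertial Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Jin and Manchester (*Automatica*, vol. 146, 2022) designed an observer that recovers the position of a feature point, the velocity of a robot and a constant accelerometer bias from one bearing and inertial data, with gravity unknown. Their main result is exponential convergence from every initial parameter guess. It assumes noise-free data, prescribed initial filter states, a bounded trajectory that never meets the feature, and an interval exciting regressor. This note gives a short, self-contained proof for the same observer. The regression turns out to be the filtered kinematic equation of the feature, so neither the swapping lemma nor the bearing dynamics is needed. No result on persistency of excitation is used either. The proof yields an explicit error bound, drops the boundedness assumption, and accounts for the growth of the fundamental matrix, which the original argument leaves out.

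*Keywords:* Observer design; Range estimation; Interval excitation; Robotics

## 1 Introduction

A monocular camera measures the direction of a feature point but not its distance, which has to be inferred from motion. When the linear velocity is measured, this can be done by observers that converge under persistency of excitation (PE) [2,3]. An inertial measurement unit supplies only a biased acceleration, mixed with gravity through an unknown attitude. For finitely many images, this case is solved in closed form in [5].

In [11], Yi, Jin and Manchester solve it in continuous time under interval excitation (IE). Their design combines the parameter estimation-based observer [7,8], Kreisselmeier's regressor extension [4] and regressor mixing [1]. The proof of their main result, [11, Proposition 5], draws on three earlier propositions of that paper. A regression is obtained by computing the bearing dynamics and applying the swapping lemma. Interval excitation is then converted into PE of an auxiliary signal, to which the stability theorem for gradient estimators [9, Theorem 2.5.1] is applied. Finally, boundedness of the state is invoked to pass from the parameter error to the state error.

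Later work treats general state-affine systems that are observable on a single interval [10,13]. In [13], short proofs are given for two algebraic observers. The first requires stable unforced dynamics, which the model of [11] does not have, and the second assumes bounded coefficients, input and state. These observers differ from that of [11], and I know of no proof of [11, Proposition 5] other than the original.

This note proves that proposition for the same observer and all positive gains. The regression follows from one use of the product rule, and the decay from the monotonicity of one scalar signal. Apart from calculus and matrix algebra, the only tool is existence and uniqueness for linear differential equations. The trajectory must avoid the feature and make the regressor IE, but it need not be bounded. The observer, the parameterization of the state and the parameter error equation are all due to [11]; every fact needed about them is proved below.

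As an application, Section 4 shows that, for trajectories avoiding the feature, IE holds exactly when a finite record of measurements determines the state. That section is not used in the convergence proof.

*Notation.* The symbol $p$ stands for $d/dt$, $|\cdot|$ for the Euclidean norm, and $\mathrm{col}(\cdot)$ for vertical stacking. The skew-symmetric matrix $\Omega_\times$ acts by $\Omega_\times u=\Omega\times u$. For a unit vector $y$, put $\Pi_y:=I_3-yy^\top$. The adjugate of a square matrix satisfies $\mathrm{adj}(\Phi)\Phi=\det(\Phi)I$. Statements in [6,11,12] are numbered as in their arXiv versions.

## 2 Model and Problem Formulation

Let $z\in\mathbb R^3$ be the position of a fixed feature and $v\in\mathbb R^3$ the velocity of the robot, both in the body-fixed frame. Let $R\in SO(3)$ be the attitude. They evolve according to

$$
\dot z=-\Omega_\times z-v, \tag{1}
$$

$$
\dot R=R\Omega_\times,\qquad \dot v=-\Omega_\times v+a+b_a+R^\top g. \tag{2}
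$$

The accelerometer bias $b_a$ and the gravity vector $g$ are unknown constants in $\mathbb R^3$. The measurements are the rotational velocity $\Omega$, the accelerometer reading $a$, and the bearing

$$
y=z/r,\qquad r:=|z|.
$$

The inputs $\Omega$ and $a$ need only be locally integrable. Solutions are locally absolutely continuous, and identities involving derivatives hold almost everywhere.

**Assumption 1.** $z(t)\neq0$ for all $t\ge0$.

**Definition 1.** A continuous matrix signal $\psi$ is IE if

$$
\int_{t_0}^{\tau}\psi(s)\psi(s)^\top ds\succeq\delta I \tag{3}
$$

for some $\tau>t_0\ge0$ and $\delta>0$.

These are Assumption 1 and the IE condition of [11], with the boundedness requirements removed.

**Problem 1.** Under Assumption 1 and IE, show that the observer of [11], recalled in (4)–(6) and (9)–(10) below, estimates $X:=\mathrm{col}(z,v,b_a)$ with an exponentially decaying error from every initial parameter guess.

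## 3 Convergence with Biased Acceleration Measurement

### 3.1 Generation of the Linear Regression Model

Vectors in $\mathbb R^{10}$ are split as $e=\mathrm{col}(e_1,e_2,e_3,e_4)$, with $e_1\in\mathbb R$ and $e_2,e_3,e_4\in\mathbb R^3$. Define the matrices $T_1$, $T_2$ and $T(y)$ by

$$
T_1e=e_1,\qquad T_2e=e_2,\qquad T(y)e=\mathrm{col}(e_1y,e_2,e_3).
$$

The first part of the observer is the dynamic extension

$$
\begin{aligned}
\dot Q&=Q\Omega_\times, & Q(0)&\in SO(3),\\
\dot\xi&=A\xi+B, & \xi(0)&=0,\\
\dot\Psi&=A\Psi, & \Psi(0)&=I_{10},
\end{aligned}
\tag{4}
$$

where

$$
A:=\begin{bmatrix}0&-y^\top&0&0\\0&-\Omega_\times&I_3&Q^\top\\0&0&0&0\\0&0&0&0\end{bmatrix},
\qquad
B:=\begin{bmatrix}0\\a\\0\\0\end{bmatrix}.
$$

Fix $\alpha>0$, and let the filters $G_1=\frac{\alpha p}{p+\alpha}$ and $G_2=\frac1{p+\alpha}$ start with zero output, as prescribed in [11, Remark 2]. The signal $\phi:=G_1[y]+\alpha G_2[\Omega_\times y]$ is thus the solution of

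$$
(p+\alpha)\phi=\alpha(\dot y+\Omega_\times y),\qquad\phi(0)=0. \tag{5}
$$

The regression signals of [11] are two values of a single linear operator, which acts columnwise on signals with ten rows:

$$
\begin{gathered}
\mathcal L[f]:=\phi T_1f+G_2\big[(\phi y^\top+\alpha\Pi_y)T_2f\big],\\
y_{\tt N}:=-\mathcal L[\xi],\qquad \psi^\top:=\mathcal L[\Psi].
\end{gathered}
\tag{6}
$$

**Proposition 1.** Consider (1)–(2) and (4)–(6) under Assumption 1. Put $\chi:=\mathrm{col}(r,v,b_a,QR^\top g)$ and $\theta:=\chi(0)$. Then

$$
\chi=\xi+\Psi\theta,\qquad y_{\tt N}=\psi^\top\theta. \tag{7}
$$

**Proof.** Skew-symmetry of $\Omega_\times$ gives $p(QR^\top)=0$, so $Q$ stays in $SO(3)$ and the last block of $\chi$ is constant. It also gives $\dot r=y^\top\dot z=-y^\top v$. Together with (2), this says $\dot\chi=A\chi+B$. The signal $\xi+\Psi\theta$ solves the same equation from the same initial value, so it equals $\chi$.

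Since $y^\top v=-\dot r$, we have $(\phi y^\top+\alpha\Pi_y)v=-\dot r\phi+\alpha(v+\dot ry)$. The product rule and (5) then yield

$$
\begin{aligned}
(p+\alpha)\mathcal L[\chi]
&=\dot r\phi+\alpha r(\dot y+\Omega_\times y)-\dot r\phi+\alpha(v+\dot ry)\\
&=\alpha\big[\,p(ry)+\Omega_\times(ry)+v\,\big].
\end{aligned}
\tag{8}
$$

As $ry=z$, the bracket vanishes by (1). Because $\mathcal L[\chi]$ starts from zero, it stays zero, and linearity gives $\psi^\top\theta-y_{\tt N}=\mathcal L[\chi]=0$. ∎

The regression is therefore equation (1) passed through the filter $\alpha/(p+\alpha)$.

### 3.2 Convergence of the Position-Velocity Observer

The second part of the observer has gains $\rho,\gamma,k_p>0$. With $\Delta:=\det\Phi$ and $\mathbb Y:=\mathrm{adj}(\Phi)Y$, it reads

$$
\begin{aligned}
\dot\Phi&=-\rho\Phi+\psi\psi^\top, & \Phi(0)&=0,\\
\dot Y&=-\rho Y+\psi y_{\tt N}, & Y(0)&=0,\\
\dot\zeta&=\Delta\mathbb Y-\Delta^2\zeta, & \zeta(0)&=0,\\
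\dot\omega&=-\Delta^2\omega, & \omega(0)&=1,\\
\dot{\hat\theta}&=\gamma\big[\zeta+k_p\Delta\mathbb Y-(1-\omega+k_p\Delta^2)\hat\theta\big],
\end{aligned}
\tag{9}
$$

with the output

$$
\hat X=T(y)(\xi+\Psi\hat\theta). \tag{10}
$$

Taken in order, each differential equation of the observer is affine in its own state, with locally integrable coefficients supplied by the measurements and the preceding equations. All signals therefore exist and are unique on $[0,\infty)$.

The next statement contains [11, Proposition 5].

**Proposition 2.** Consider (1)–(2) under Assumption 1, with the observer (4)–(6), (9)–(10). Suppose that $\psi$ is IE, with $\tau$ as in (3). Then $\lambda:=\gamma(1-\omega(\tau))$ is positive, and for every $\hat\theta(0)\in\mathbb R^{10}$,

$$
|\hat X(t)-X(t)|\le(2+t)^2e^{-\lambda(t-\tau)}\,|\hat\theta(0)-\theta|,\qquad t\ge0. \tag{11}
$$

In particular, for each $\mu\in(0,\lambda)$ the error is at most $Ce^{-\mu t}|\hat\theta(0)-\theta|$, with $C$ independent of $\hat\theta(0)$.

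**Proof.** By (7), the signal $\Phi\theta$ solves the initial value problem for $Y$. Hence $Y=\Phi\theta$ and $\mathbb Y=\Delta\theta$. In turn, $(1-\omega)\theta$ solves the initial value problem for $\zeta$, so $\zeta=(1-\omega)\theta$. The error $\tilde\theta:=\hat\theta-\theta$ thus obeys

$$
\dot{\tilde\theta}=-\gamma(1-\omega+k_p\Delta^2)\,\tilde\theta. \tag{12}
$$

By (3),

$$
\Phi(\tau)=\int_0^\tau e^{-\rho(\tau-s)}\psi(s)\psi(s)^\top ds\succeq e^{-\rho\tau}\delta I,
$$

so the continuous function $\Delta$ is nonzero at $\tau$. Consequently the nonincreasing function $\omega(t)=\exp(-\int_0^t\Delta^2ds)$ has $\omega(\tau)<1$, that is, $\lambda>0$. The scalar $\gamma(1-\omega+k_p\Delta^2)$ is always nonnegative, and it is at least $\lambda$ for $t\ge\tau$. Integrating (12) gives

$$
|\tilde\theta(t)|\le e^{-\lambda(t-\tau)}|\tilde\theta(0)|,\qquad t\ge0. \tag{13}
$$

Since $X=T(y)\chi$, equations (7) and (10) give $\hat X-X=T(y)\Psi\tilde\theta$. To bound this, fix $c\in\mathbb R^{10}$ and put $e:=\Psi c$. Then $\dot e=Ae$, so $e_3$ and $e_4$ are constant, and

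$$
p(Qe_2)=Qe_3+e_4,\qquad \dot e_1=-y^\top e_2. \tag{14}
$$

As $Q$ is orthogonal and $|y|=1$, two integrations give $|e_2|\le(1+2t)|c|$ and $|e_1|\le(1+t+t^2)|c|$. Therefore

$$
|T(y)\Psi c|\le|e_1|+|e_2|+|e_3|\le(2+t)^2|c|
$$

for all $c$ and $t$. At each $t$, choose $c=\tilde\theta(t)$ and apply (13) to obtain (11). ∎

**Remark 1.** The identity $\zeta=(1-\omega)\theta$ and the monotonicity of $\omega$ come from finite-time estimators; see [6, Proposition 6]. Scalar error equations are also integrated explicitly in [6]. The lower bounds on $\Phi(\tau)$ and $1-\omega$ appear in [11], where they serve to verify a PE condition. Here they are inserted directly into the solution of (12). This removes the PE stability theorem, and no upper bound on $\psi$ or $\Delta$ is needed.

**Remark 2.** The last paragraph of the proof supplies a step missing from [11], which appeals to boundedness of the state at that point. Boundedness of the state does not bound $\Psi$. Indeed, for $c=\mathrm{col}(0,0,0,u)$, equation (14) gives $e_2=tQ^\top u$, so $\Psi$ is unbounded along every trajectory. The argument works because this growth is at most quadratic, as is familiar from inertial dead reckoning. Unbounded fundamental matrices are noted as a practical difficulty for observers of this type in [12, Remark 5].

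## 4 Application to the Excitation Condition

Identity (8) also translates the IE condition into a property of the trajectory. Related results are the link between IE and observability of state-affine systems in [10,13], and the uniqueness conditions for sampled images in [5].

**Proposition 3.** Consider (1)–(2) under Assumption 1, with the observer (4)–(6), (9)–(10). The following are equivalent.

- **(a)** The regressor $\psi$ is IE.
- **(b)** $\hat X(t)-X(t)\to0$ for every $\hat\theta(0)$.
- **(c)** For some $\tau>0$, the measurements on $[0,\tau]$ determine $X$ there. That is, every solution of (1)–(2) on $[0,\tau]$, with nonvanishing $z$ and any constant bias and gravity, that produces the same $(y,\Omega,a)$ has the same $X$.

**Proof.** Assume (a). Then (b) is given by Proposition 2. For (c), take $\tau$ from (3), and consider a second solution with the same measurements and with parameter $\theta'$. The signals in (4)–(6) are the same for both solutions. Proposition 1, whose proof applies on $[0,\tau]$, gives $\psi^\top(\theta'-\theta)=0$ there. Hence $\theta'=\theta$ by (3), and $X'=X$ by (7).

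Now suppose that (a) fails. For every $\tau>0$, the matrix $\int_0^\tau\psi\psi^\top ds$ is singular, so some $c\ne0$ satisfies $\psi^\top c=0$ on $[0,\tau]$. In particular $\Phi(\tau)c=0$. Thus $\Delta\equiv0$ and $\omega\equiv1$, and $\tilde\theta$ is constant by (12). The bias error stays equal to the third block of $\tilde\theta(0)$, so (b) fails.

For any such $\tau$ and $c$, put

$$
\chi'=\mathrm{col}(r',v',b_a',g'):=\chi+\varepsilon\Psi c,
$$

with $\varepsilon>0$ small enough that $r'>0$ on $[0,\tau]$. On this interval $\dot\chi'=A\chi'+B$ and $\mathcal L[\chi']=0$. The derivation of (8) used only (5) and the first row of this differential equation, so it applies to $\chi'$. It shows that $z':=r'y$ and $v'$ satisfy (1). The remaining rows give (2), with attitude $Q$, constant bias $b_a'$ and constant gravity $g'$. A constant rotation of the inertial frame makes $g'$ vertical, if desired.

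This solution has the same measurements as the original one. If it also had the same $X$, the first three blocks of $\Psi c$ would vanish on $[0,\tau]$, and so would the fourth by (14). That contradicts $c\neq0$, so (c) fails. ∎

In particular, whether $\psi$ is IE does not depend on the choice of $\alpha$ or $Q(0)$.

## 5 Concluding Remarks

For trajectories that avoid the feature and satisfy IE, convergence of the observer in [11] rests on three elementary facts. Its regression is the filtered kinematics of the feature, the gain $1-\omega$ never decreases, and its fundamental matrix grows at most quadratically. As in [11, Proposition 5], the result concerns noise-free data and the prescribed initialization, and it is global in $\hat\theta(0)$. It makes no claim about robustness to noise. The navigation observer presented as an illustration in [11] is not treated here.

## References

[1] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin. Performance enhancement of parameter estimators via dynamic regressor extension and mixing. *IEEE Trans. Autom. Control*, 62(7):3546–3550, 2017.

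[2] A. De Luca, G. Oriolo, and P. Robuffo Giordano. Feature depth observation for image-based visual servoing: Theory and experiments. *Int. J. Rob. Res.*, 27(10):1093–1116, 2008.

[3] T. Hamel and C. Samson. Position estimation from direction or range measurements. *Automatica*, 82:137–144, 2017.

[4] G. Kreisselmeier. Adaptive observers with exponential rate of convergence. *IEEE Trans. Autom. Control*, 22(1):2–8, 1977.

[5] A. Martinelli. Closed-form solution of visual-inertial structure from motion. *Int. J. Comput. Vis.*, 106(2):138–152, 2014.

[6] R. Ortega, S. Aranovskiy, A. Pyrkin, A. Astolfi, and A. Bobtsov. New results on parameter estimation via dynamic regressor extension and mixing: Continuous and discrete-time cases. *IEEE Trans. Autom. Control*, 2021. arXiv:1908.05125.

[7] R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer, and D. Dochain. Generalized parameter estimation-based observers: Application to power systems and chemical–biological reactors. *Automatica*, 129:109635, 2021.

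[8] R. Ortega, A. Bobtsov, A. Pyrkin, and S. Aranovskiy. A parameter estimation approach to state observation of nonlinear systems. *Syst. Control Lett.*, 85:84–94, 2015.

[9] S. Sastry and M. Bodson. *Adaptive Control: Stability, Convergence and Robustness*. Courier Corporation, 2011.

[10] L. Wang, R. Ortega, and A. Bobtsov. Observability is sufficient for the design of globally exponentially stable state observers for state-affine nonlinear systems. *Automatica*, 149, 2023.

[11] B. Yi, C. Jin, and I. R. Manchester. Globally convergent visual-feature range estimation with biased inertial measurements. *Automatica*, 146:110639, 2022. arXiv:2112.12325.

[12] B. Yi and I. R. Manchester. On IMU preintegration: A nonlinear observer viewpoint and its applications. arXiv:2307.04165.

[13] B. Yi, R. Ortega, O. Zarina, A. Bobtsov, and A. Pyrkin. Two new algebraic observers for non-uniformly observable state-affine systems. arXiv:2612.43248.
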